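# Reaching the robust core in polynomially many rounds of time-invariant gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based protocols for robust coalitional games need little memory and no coordination, but they can take a number of rounds exponential in the number $N$ of agents. We show that this trade-off is avoidable. We design a randomized, time-invariant gossip protocol in which each agent stores three vectors of length $N$ and two scalars. For every game with a nonempty robust core, the agents agree on an $\varepsilon$-stable payoff after an expected number of rounds that is polynomial in $N$ and logarithmic in $1/\varepsilon$ and in the initial data. For integer coalitional values, a local rounding yields a payoff exactly in the robust core. The guarantee holds from every nondegenerate initial state, and it extends to convex feasibility problems in dimension at most $2N$ whose solution set contains a ball. We assume exact arithmetic and one-to-one exchanges. The links and values are fixed in advance, and connectivity and worst-case values recur within a known number of rounds. The degree of the polynomial is large.

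## I. Introduction

A coalitional game with transferable utility records what each group of agents can earn on its own. A division of the total earnings belongs to the core if no group can do better by leaving. When the values of the groups are uncertain, one asks for a division that is stable under all admissible values. Allocation rules for such games were studied by Bauso and Timmer [1].

Nedić and Bauso [2] proposed a distributed bargaining protocol, in which each agent averages the proposals of its neighbors and projects the result onto the payoffs it finds acceptable. Raja and Grammatico [3] formalized the robust core. Aiming at faster algorithms, they replaced projections with paracontractions and nonexpansive operators, and proved asymptotic convergence on time-varying networks. Later work treats online games [4] and learning dynamics [5].

The protocols in [2], [3] belong to the family of constrained consensus algorithms [6], [7]. An agent stores $O(N)$ numbers, applies a simple rule in every round, and needs no special initialization. The known geometric rates, however, depend on a regularity constant of the constraints [6], [8]. For linear constraints, relaxation and momentum improve this dependence by a square root [9], [10], but do not remove it.

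The ellipsoid method has no such dependence [11]. Distributed constraint-exchange and ellipsoid algorithms are available [12]–[14], but there each agent stores and transmits a matrix or a basis of constraints. For a single processor with a separation oracle, a large memory is in fact necessary: in high dimension, nearly linear memory forces a number of queries polynomial in $1/\varepsilon$ [15].

In this paper, we ask whether a time-invariant local rule, with $O(N)$ numbers per agent, can converge at a rate that does not depend on the game. We prove that it can. To our knowledge, no earlier protocol has these properties together.

*Motivational example:* Consider a chain of contracts in which a gain at one level supports twice that gain at the next. An exponentially small violation at the bottom can then sustain a large unjustified payoff at the top. Every agent finds such a proposal almost acceptable, so every projection is tiny. Section V shows that no choice of Euclidean paracontractions avoids this. The agents need to learn in which directions long moves are safe, although none of them can store a full metric.

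*Contribution:*

- We design a time-invariant gossip algorithm for convex feasibility with time-varying sets, in dimension at most $2N$. Suppose that the solution set contains a ball of radius $r$, and that connectivity and constraints recur every $Q$ rounds, with $Q$ known. From any nondegenerate state, the agents reach exact agreement on a solution in expected time $\mathrm{poly}(N)\,Q^2$, times a logarithm of $1/r$ and of the initial data (Section III).
- We deduce the same bound for $\varepsilon$-stable payoffs of any game with a nonempty robust core, and for exact robust core payoffs when the values are integers (Section IV).
- For comparison, we give an elementary game on which the Euclidean protocols of [2], [3] need exponentially many rounds (Section V).

The construction uses several known ideas: Shor's space dilation [16], the cumulative step-size adaptation of Hansen and Ostermeier [17], Kac's random rotations as analyzed by Oliveira [18], and the voter model [19]. What is new is their combination into a local rule in which the metric exists only collectively, and a Lyapunov function valid on all nondegenerate states.

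*Notation:* We write $x(S)=\sum_{j\in S}x_j$, and $\mathbf 1_S$ for the indicator vector of $S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. We set $\log_+=\max\{\log,0\}$. The letter $C$ denotes absolute constants, which may change between occurrences. For a vector $y$, let
$$\varphi(y)=\sqrt{1+\|y\|^2},\qquad w(y)=y/\varphi(y).$$

## II. Background on Coalitional Games

Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. A coalition is *proper* if it is neither empty nor $\mathcal I$.

**Definition 1 (Robust coalitional game [2], [3]).** A robust coalitional game is a finite family $\mathcal V$ of functions $v:2^{\mathcal I}\to\mathbb R$ with $v(\varnothing)=0$ and a common value $v(\mathcal I)$. We write $\bar v(S)=\max_{v\in\mathcal V}v(S)$. A payoff $x\in\mathbb R^N$ is *efficient* if $x(\mathcal I)=v(\mathcal I)$. □

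**Definition 2 (Robust $\varepsilon$-core).** For $\varepsilon\ge0$, the set $\mathcal C_\varepsilon$ consists of the efficient payoffs with $x(S)\ge\bar v(S)-\varepsilon$ for every proper $S$. The robust core is $\mathcal C_0$. □

In round $k$, agent $i$ holds an estimate $v_i^k\in\mathcal V$. It sees this estimate only on the coalitions that contain it.

**Definition 3 (Bounding set).** The bounding set of agent $i$ in round $k$, with tolerance $\varepsilon$, consists of the efficient payoffs with $x(S)\ge v_i^k(S)-\varepsilon$ for every proper $S\ni i$. □

**Assumption 1.** The robust core $\mathcal C_0$ is nonempty. □

Our analysis uses only the convexity of the bounding sets, so we first treat general convex constraints.

## III. Distributed Convex Feasibility

### A. Distributed feasibility algorithm

Let $1\le d\le 2N$. In round $k$, agent $i$ has access to a closed convex set $\mathcal X_i^k\subseteq\mathbb R^d$ and sends one message to agent $\pi^k(i)$. The sequences $(\mathcal X_i^k)$ and $(\pi^k)$ are fixed in advance, but are not known to the agents.

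**Assumption 2 ($Q$-connected gossip).** Each $\pi^k$ is a permutation of $\mathcal I$. Over any $Q$ consecutive rounds, the links $i\to\pi^k(i)$ form a strongly connected graph. □

A fixed point of $\pi^k$ is an idle agent, and a transposition is a bilateral meeting. Thus pairwise gossip is included, even with a single meeting per round.

**Assumption 3 (Recurrent constraints).** There is a set $\mathcal K$, containing a closed ball with center $z$ and radius $r>0$, such that
$$\bigcap_{k=\ell}^{\ell+Q-1}\ \bigcap_{i\in\mathcal I}\mathcal X_i^k=\mathcal K\qquad\text{for all }\ell\ge0.\qquad\square$$

If $x\notin\mathcal X_i^k$, agent $i$ can obtain a *normal*, that is, a vector $a\ne0$ with $\langle a,y-x\rangle\ge0$ for all $y\in\mathcal X_i^k$. The normal may be any measurable function of $(i,k,x)$ with this property.

Agent $i$ stores a *proposal* $x_i\in\mathbb R^d$, two *transfers* $u_i,u_i'\in\mathbb R^d$, and two *tallies* $c_i,c_i'\in\mathbb R$. To *rotate* by an angle $\omega$ means to replace $(u_i,u_i')$ with
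$$(u_i\cos\omega+u_i'\sin\omega,\ -u_i\sin\omega+u_i'\cos\omega)$$
and to apply the same map to $(c_i,c_i')$.

The parameters depend only on $N$, $Q$ and a small absolute constant $\mu_0$:
$$n=2N,\qquad \mu=\frac{\mu_0}{n^4},\qquad \kappa=\frac{\mu}{100},\qquad \rho=\frac{\kappa}{2n},\qquad \eta=\frac{4\mu}{\sqrt n},$$
$$\tau=1+Q\,\lceil 8N^2\log 2N\rceil\,\lceil 14N\log(1/\mu)\rceil,\qquad p=\frac{\mu}{N\tau}.$$

In each round, every agent $i$ performs the following steps. All random choices are private and independent.

1. **Objection.** With probability $p$, the agent tests whether $x_i\in\mathcal X_i^k$. If it tests and the answer is no, it *objects*. It takes a normal $a$ and rotates so that $\langle a,u_i'\rangle=0\le\langle a,u_i\rangle$. It then computes
$$g=\mu\min\Big\{1,\sqrt{n(c_i^2+c_i'^2)}\Big\}-\rho$$
and updates, simultaneously,
$$
\begin{aligned}
x_i&\leftarrow x_i+N\eta\,u_i,\\
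u_i&\leftarrow \exp(g-\kappa)\,u_i,&\quad c_i&\leftarrow \exp(\kappa-g)\big((1-\mu)c_i+\eta\big),\\
u_i'&\leftarrow \exp(g+\kappa)\,u_i',&\quad c_i'&\leftarrow \exp(-\kappa-g)(1-\mu)c_i'.
\end{aligned}\tag{1}
$$
2. **Rotation.** The agent rotates by a uniformly random angle.
3. **Exchange.** The agent sends $(x_i,u_i',c_i')$ to $\pi^k(i)$. It replaces $(u_i',c_i')$ with the pair it receives. With probability $1/2$, it also replaces $x_i$ with the proposal it receives.

We call a state *nondegenerate* if its $n$ transfers span $\mathbb R^d$. All three steps preserve this property.

For a nondegenerate initial state, let $0<\sigma_{\min}\le\sigma_{\max}$ be the extreme singular values of the $d\times n$ matrix of transfers. Let $c^0\in\mathbb R^n$ be the vector of tallies, let $R=\max_i\|x_i^0-z\|$, and put
$$\Lambda=\log_+\frac{\sigma_{\max}}r+N^2\log\Big(2+\|c^0\|+\frac{R+r}{\sigma_{\min}}\Big).\tag{2}$$

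**Theorem 1 (Convergence of the feasibility algorithm).** There are absolute constants $\mu_0,C>0$ with the following property. Let Assumptions 2–3 hold, and start from any nondegenerate state. Almost surely, there is a first round $T$ from which all agents permanently hold the same proposal $\bar x$, and $\bar x\in\mathcal K$. The total number $J$ of objections and the time $T$ satisfy
$$\mathbb E J\le CN^6\Lambda,\qquad \mathbb E T\le CN^{14}Q^2(\log N)^2\Lambda.\qquad\square\tag{3}$$

### B. Convergence analysis

We first reduce to $d=n$. Append $n-d$ rows to the initial matrix of transfers. Choose them of norm $\sigma_{\max}$, and orthogonal to each other and to the existing rows. Pad the initial proposals, the normals and $z$ with zeros, and replace each set $\mathcal X$ with $\mathcal X\times\mathbb R^{n-d}$. The first $d$ coordinates of the enlarged process form the original process, and (2) is unchanged.

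From now on, the transfers are the columns of an invertible matrix $U\in\mathbb R^{n\times n}$, and $c\in\mathbb R^n$ is the vector of tallies. Let $E_i$ be the coordinate projector onto the two positions of agent $i$. We take $\mu_0$ small. Until it is fixed in the proof of Theorem 1, no constant $C$ depends on it.

We recall one result on averaging.

**Lemma 1 (Averaging [20]).** Consider $Q$ doubly stochastic $N\times N$ matrices with positive diagonals and nonzero entries at least $\gamma$. Suppose that the union of their graphs is strongly connected. Then their product multiplies the squared norm of every zero-sum vector by at most $1-\gamma/(2N^2)$. □

A random orthogonal projector $P$ of rank two is *nearly uniform* if it can be coupled with a uniformly distributed one, $P^\circ$, so that $\mathbb E\|P-P^\circ\|\le\mu^3$.

**Lemma 2 (Mixing).** Run Steps 2–3 alone for $\ell\ge\tau$ consecutive rounds.

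(i) With probability at least $1-\mu$, all proposals coincide after $\tau$ rounds.

(ii) The pair $(U,c)$ becomes $(UO^\top,Oc)$, where $O$ is an orthogonal matrix whose randomness comes only from the angles. For each $i$, the projector $O^\top E_iO$ is nearly uniform. □

*Proof.* Consider a walker that, in round $k$, stays at its agent $i$ or moves to $\pi^k(i)$, each with probability $1/2$. By Lemma 1, its transition matrix over $Q\lceil8N^2\log2N\rceil$ rounds is within $1/(2N)$ of the uniform matrix in norm. All its entries are therefore at least $1/(2N)$. Two independent walkers coincide at the end of such a block with probability at least $1/(2N)$. Hence
$$\Pr(\text{the walkers do not meet within }\tau-1\text{ rounds})\le\mu^7.\tag{4}$$
By transposition, the same holds for walkers moving backward in time.

(i) Trace each proposal back through the exchanges. Two such lines are independent backward walkers until they meet, and then they merge. By (4), all lines merge with probability at least $1-N\mu^7\ge1-\mu$.

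(ii) We adapt the contraction argument of [18]. We have $O=\Pi_\ell\Omega_\ell\cdots\Pi_1\Omega_1$. Here $\Omega_j$ is block diagonal with independent uniform $2\times2$ rotations, and $\Pi_j$ permutes the second positions of the agents.

Let $F$ be a smooth function of an $n\times n$ matrix, $1$-Lipschitz for $\|\cdot\|_F$. For orthogonal $H$, set
$$F_\ell=F,\qquad F_{j-1}(H)=\mathbb EF_j(\Pi_j\Omega_jH).$$
For a skew-symmetric $B$, let $D_BF(H)$ be the derivative of $F(\exp(tB)H)$ at $t=0$. Let $B^\perp$ be $B$ with its diagonal $2\times2$ blocks set to zero.

The function $F_{j-1}$ is invariant under left multiplication by block rotations, so $D_BF_{j-1}=D_{B^\perp}F_{j-1}$. By induction,
$$D_BF_0(H)=\mathbb E\,D_{B_\ell}F(OH),\qquad B_0=B,\quad B_j=\Pi_j\Omega_jB_{j-1}^\perp\Omega_j^\top\Pi_j^\top .$$

An off-diagonal block is multiplied on its two sides by independent uniform rotations. Each of its four entries then carries, in expectation, a quarter of its squared Frobenius norm. The expected squared norms of the blocks thus evolve as the distribution of two independent walkers, removed when they meet. By (4), $\mathbb E\|B_\ell\|_F^2\le\mu^7\|B\|_F^2$, and so $|D_BF_0|\le\mu^{7/2}\|B\|_F$.

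Every $H\in SO(n)$ equals $\exp B$ for a skew-symmetric $B$ with $\|B\|_F\le\pi\sqrt n$. For an independent Haar-distributed $H\in SO(n)$, it follows that
$$|\mathbb EF(O)-\mathbb EF(OH)|\le\pi\sqrt n\,\mu^{7/2}\le\mu^3/2.$$
By mollification, this holds for all $1$-Lipschitz $F$. Kantorovich–Rubinstein duality then couples the laws of $O$ and $OH$ at expected distance at most $\mu^3/2$. Finally, $(OH)^\top E_i(OH)$ is uniform, and $O\mapsto O^\top E_iO$ is $2$-Lipschitz. ∎

Next, we express an objection in the coordinates of an earlier pair $(U,c)$. Suppose that the current pair is $(UO^\top,Oc)$ and that agent $i$ objects with normal $a$. Define
$$P=O^\top E_iO,\qquad \nu=\frac{U^\top a}{\|U^\top a\|},\qquad e=\frac{P\nu}{\|P\nu\|}.$$
After the rotation in Step 1, the agent's transfers are $Ue$ and $Ue'$, where $e,e'$ is an orthonormal basis of the range of $P$. Its tallies are $\langle e,c\rangle$ and $\langle e',c\rangle$. If $P\nu=0$, we let $e$ be the unit vector for which this description holds. Put
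$$h=\mu\min\{1,\sqrt n\|Pc\|\},\qquad A=\kappa(2ee^\top-P)-(h-\rho)P.$$

For a point $y$, let $\zeta_l=U^{-1}(y-x_l)$. Up to a common orthogonal change of coordinates, (1) reads
$$
\begin{aligned}
\zeta_l^+&=\exp(A)\big(\zeta_l-N\eta\,e\,\mathbf 1_{\{l=i\}}\big),\\
c^+&=\exp(A)(c-\mu Pc+\eta e),\\
\log|\det U^+|&=\log|\det U|+2(h-\rho).
\end{aligned}\tag{5}
$$

**Lemma 3 (Average objection).** Fix $\nu$ and $c$, let $P$ be uniform, and set $s=\|w(c)\|$. Then:

(i) $\eta\,\mathbb Ee=\theta\nu$, where $4\mu/n\le\theta\le6\mu/n$;

(ii) $\mu s/2\le\mathbb Eh\le2\mu s$;

(iii) $\|\mathbb EA\|\le3\mu/n$, and
$$\mathbb EA\preceq\frac{4\kappa}n\nu\nu^\top-\Big(\frac\kappa{n^2}+\frac{\mu s}{2n}\Big)I.\qquad\square$$

*Proof.* For a unit vector $f$, the variable $\|Pf\|^2$ has the $\mathrm{Beta}(1,(n-2)/2)$ distribution. Hence $X=\sqrt n\|Pf\|$ satisfies $\mathbb EX^2=2$ and $\mathbb EX^4\le8$. Hölder's inequality gives $1\le\mathbb EX\le\sqrt2$.

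(i) By symmetry around $\nu$, we have $\mathbb Ee=(\mathbb E\|P\nu\|)\nu$. The bounds on $\mathbb EX$ give the claim.

(ii) The variable $h/\mu$ is distributed as $\min\{1,\|c\|X\}$. This is at least $s\min\{1,X\}\ge s(X-X^2/4)$, whose mean is at least $s/2$. In the other direction, $\mathbb Eh/\mu\le\min\{1,\sqrt2\|c\|\}\le2s$.

(iii) By symmetry, $\mathbb EP=2I/n$ and $\mathbb E\,e'e'^\top=(I-\nu\nu^\top)/(n-1)$. Since $2ee^\top-P=P-2e'e'^\top$,
$$\mathbb EA=\frac{2\kappa}{n-1}\Big(\nu\nu^\top-\frac In\Big)+\frac\kappa{n^2}I-\mathbb E[hP].$$
It suffices to show that $(\mathbb Eh/n)I\preceq\mathbb E[hP]\preceq(2\mu/n)I$. The upper bound follows from $h\le\mu$.

For the lower bound, assume $c\neq0$ and put $f=c/\|c\|$. By symmetry, $\mathbb E[hP]$ has one eigenvalue $\lambda_1$ on $f$ and one eigenvalue $\lambda_2$ on $f^\perp$. Since $h$ is nondecreasing in $\|Pf\|$, Chebyshev's association inequality gives
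$$\lambda_1=\mathbb E\big[h\|Pf\|^2\big]\ge2\,\mathbb Eh/n.$$
Taking traces, $(n-1)\lambda_2=2\,\mathbb Eh-\lambda_1\ge\mathbb Eh$. ∎

We now define the Lyapunov function. Let $G(\zeta)=\|w(\zeta)\|^2w(\zeta)$, and set
$$V_1(\zeta,c)=\log\varphi(\zeta)-\tfrac1{100}\langle G(\zeta),w(c)\rangle,$$
$$V_2(\zeta,c)=\tfrac12\log\big(1+\|\zeta\|^2+\|\zeta+c\|^2\big).$$
Let $f_1,\dots,f_n$ be the standard basis, and let $Z\subset\mathcal K$ consist of the $2n$ points $z\pm rf_j$. With $\beta_2=2400n^2$ and $\beta_1=300n\beta_2$, put
$$\mathcal L=\log|\det U|+\frac1{2nN}\sum_{y\in Z}\sum_{l\in\mathcal I}(\beta_1V_1+\beta_2V_2)\big(U^{-1}(y-x_l),c\big).$$
This quantity is invariant under $(U,c)\mapsto(UO^\top,Oc)$ for orthogonal $O$.

**Lemma 4 (Range).** In every nondegenerate state, $\mathcal L\ge\mathcal L_{\min}:=n\log(2r)-\beta_1/100$. In the initial state, $\mathcal L-\mathcal L_{\min}\le Cn\Lambda$. □

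*Proof.* Fix $l$ and let $\zeta^{\pm j}=U^{-1}(z\pm rf_j-x_l)$. Then
$$2r\|U^{-1}f_j\|\le\|\zeta^{+j}\|+\|\zeta^{-j}\|\le\varphi(\zeta^{+j})\varphi(\zeta^{-j}).$$
Hadamard's inequality for $U^{-1}$ gives
$$\log|\det U|+\sum_{j,\pm}\log\varphi(\zeta^{\pm j})\ge n\log(2r).$$
The first claim follows because $V_1\ge\log\varphi(\zeta)-1/100$, $V_2\ge0$ and $\beta_1\ge2n$. Initially, $|\det U|\le\sigma_{\max}^n$ and $\|\zeta^{\pm j}\|\le(R+r)/\sigma_{\min}$. This gives the second claim. ∎

**Lemma 5 (Drift).** Every objection changes $\mathcal L$ by at most $Cn^3\mu$. Suppose moreover that all proposals coincide, that $U$, $c$, the proposal and the normal are fixed, and that $P$ is nearly uniform. Then the change satisfies
$$\mathbb E\,\Delta\mathcal L\le-\frac\kappa{2n}+Cn^3\mu^2.\qquad\square$$

*Proof.* *Step 1: linearization.* For $j=1,2$, the $j$th derivatives of $\log\varphi$, $w$ and $G$ have norm at most $C\varphi^{-j}$. Also, $V_2=\log\Psi$, where $\Psi$ is $\varphi$ evaluated at $(\zeta,\zeta+c)\in\mathbb R^{2n}$. Both $\varphi(\zeta)$ and $\varphi(c)$ are at most $\sqrt2\,\Psi$.

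Let $V\in\{V_1,V_2\}$. Suppose that $\zeta$ and $c$ move by at most $\delta\varphi(\zeta)$ and $\delta\varphi(c)$, with $\delta$ small. Since $\varphi$ is $1$-Lipschitz, the bounds above show that $V$ changes by $O(\delta)$, with a first-order Taylor remainder $O(\delta^2)$.

In (5) we have $\|A\|\le2\mu$ and $N\eta=2\mu\sqrt n$. We can therefore take $\delta=C\mu$ for $l\ne i$ and $\delta=C\mu\sqrt n$ for $l=i$. The averages of $\delta$ and $\delta^2$ over $l$ are $O(\mu)$ and $O(\mu^2)$. Since $\beta_1,\beta_2\le Cn^3$ and $|h-\rho|\le\mu$, the first claim follows.

Now let all proposals equal $x$. Fix $y\in Z$ and put $\zeta=U^{-1}(y-x)$. Since $a$ is a normal at $x$ and $y\in\mathcal K$,
$$\langle\nu,\zeta\rangle\ge0.\tag{6}$$
Using $\exp(A)=I+A+O(\mu^2)$, we obtain
$$\frac1N\sum_lV(\zeta_l^+,c^+)-V(\zeta,c)=\mathcal DV+O(\mu^2),$$
where
$$\mathcal DV:=\langle\nabla_\zeta V,\,A\zeta-\eta e\rangle+\langle\nabla_cV,\,(A-\mu P)c+\eta e\rangle.$$

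*Step 2: passage to a uniform plane.* Couple $P$ with $P^\circ$, and let $e^\circ,h^\circ$ be the corresponding quantities. For a unit vector $f$, put
$$\xi_f=\min\{1,\|P-P^\circ\|/\|P^\circ f\|\}.$$
The Beta distribution gives $\Pr(\|P^\circ f\|\le\mu)\le n\mu^2/2$. Hence $\mathbb E\xi_f\le\mu^2+n\mu^2/2\le\mu$.

We have $\|e-e^\circ\|\le2\xi_\nu$, including when $P\nu=0$. For $c\ne0$ we also have $|h-h^\circ|\le\mu\,\xi_{c/\|c\|}$, by the inequality
$$|\min\{1,\alpha b\}-\min\{1,\alpha b^\circ\}|\le|b-b^\circ|/b^\circ\qquad(\alpha,b\ge0,\ b^\circ>0).$$
For $c=0$, both $h$ and $h^\circ$ vanish.

Thus, replacing $P$ with $P^\circ$ changes the means of $h$, $A$, $\mu P$ and $\eta e$ by $O(\mu^2)$. Since $\|\nabla_\zeta V\|\le C/\varphi(\zeta)$ and $\|\nabla_cV\|\le C/\varphi(c)$, the same is true of $\mathcal DV$. In the remaining steps we take $P$ uniform.

*Step 3: the function $V_1$.* Write $\hat\zeta=w(\zeta)$, $t=\|\hat\zeta\|^2$ and $s=\|w(c)\|$. By (6), $\langle\nu,\hat\zeta\rangle^2\le\langle\nu,\hat\zeta\rangle$. Since $\nabla\log\varphi(\zeta)=\hat\zeta/\varphi(\zeta)$, Lemma 3 gives
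$$\mathbb E\,\mathcal D\log\varphi(\zeta)\le\Big(\frac{4\kappa}n-\frac\theta{\varphi(\zeta)}\Big)\langle\nu,\hat\zeta\rangle-\frac{\kappa t}{n^2}-\frac{\mu st}{2n}.$$

From $Dw=(I-ww^\top)/\varphi$ we get
$$\|G(\zeta)\|\le t,\quad\|DG(\zeta)\|\le\frac{3t}{\varphi(\zeta)},\quad\|Dw(c)\|\,\|c\|\le s,\quad\|Dw(c)-I\|\le2s.$$
The mean of $\mathcal D\langle G(\zeta),w(c)\rangle$ equals $\theta t\langle\nu,\hat\zeta\rangle$ plus the following three terms:

- $\langle DG(\zeta)(\mathbb EA\,\zeta-\theta\nu),\,w(c)\rangle$, of absolute value at most $27\mu st/n$;
- $\langle G(\zeta),\,Dw(c)(\mathbb EA-2\mu I/n)c\rangle$, of absolute value at most $5\mu st/n$;
- $\theta\langle G(\zeta),\,(Dw(c)-I)\nu\rangle$, of absolute value at most $12\mu st/n$.

After division by $100$, these terms are absorbed by $-\mu st/(2n)$.

The total coefficient of $\langle\nu,\hat\zeta\rangle$ in the bound for $\mathbb E\,\mathcal DV_1$ is
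$$\frac{4\kappa}n-\theta\Big(\frac1{\varphi(\zeta)}+\frac t{100}\Big)\le\frac{4\kappa}n-\frac\theta{100}\le0,$$
because $1/\varphi(\zeta)\ge1/\varphi(\zeta)^2=1-t$. Therefore
$$\mathbb E\,\mathcal DV_1\le-\kappa t/n^2.\tag{7}$$

*Step 4: the function $V_2$.* Let $b=\zeta+c$. The terms $\eta e$ cancel in the increment of $b$, so
$$\Psi^2\,\mathcal DV_2=\langle\zeta,A\zeta-\eta e\rangle+\langle b,Ab-\mu Pc\rangle.$$
We use (6), the bound $\mathbb EA\preceq(\mu/n)I$, and the identity $2\langle b,c\rangle=\|b\|^2+\|c\|^2-\|\zeta\|^2$. They give
$$\mathbb E\,\mathcal DV_2\le\frac\mu n\cdot\frac{2\|\zeta\|^2-\|c\|^2}{\Psi^2}.$$
Since $\varphi(\zeta)^2\le\Psi^2\le3\varphi(\zeta)^2\varphi(c)^2$, it follows that
$$\mathbb E\,\mathcal DV_2\le\frac\mu n\Big(2t-\frac{s^2(1-t)}3\Big)\le\frac\mu n\Big(3t-\frac{s^2}3\Big).\tag{8}$$

*Step 5: the determinant.* By Lemma 3(ii) and the inequality of arithmetic and geometric means,
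$$2\,\mathbb E(h-\rho)\le4\mu s-\frac\kappa n\le-\frac\kappa{2n}+800n\mu s^2.\tag{9}$$
Add $\beta_1$ times (7) and $\beta_2$ times (8) to (9). The terms in $t$ and in $s^2$ cancel. Averaging over $y\in Z$ and restoring the errors of Steps 1–2 proves the lemma. ∎

With these lemmas in place, we turn to the main result.

*Proof of Theorem 1.* Objections within one round act on the variables of different agents, so we may process them in order of the agent index. For $m\le J$, let $\mathcal L_m$ be the value of $\mathcal L$ just after the $m$th objection, with $\mathcal L_0$ the initial value. For $m>J$, let $\mathcal L_m$ be the eventual constant value of $\mathcal L$. It exists almost surely by Lemma 2(i). For each fixed $m$, the variable $\mathcal L_m$ is bounded.

Condition on the history up to the $m$th objection, on the event $J\ge m$. Until the next objection, the process agrees with its continuation under Steps 2–3 alone. In this continuation, $\mathcal L$ changes only through the copying of proposals. Each proposal is kept with probability $1/2$ and is adopted by its recipient with probability $1/2$. Hence $\mathcal L$ is a bounded martingale. By optional stopping, its value just before the next objection, or its limit if there is none, has conditional mean $\mathcal L_m$.

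Call the continuation *bad* if some agent performs a test before $\tau$ exchanges are completed, or if the proposals do not coincide after $\tau$ exchanges. This has probability at most $pN\tau+\mu=2\mu$.

Now condition also on the future coins for testing and copying. They determine whether the continuation is bad and whether there is a next objection. If there is one, they also determine its round, agent, proposal and normal. The angles are independent of these coins.

If the continuation is not bad, Lemma 2(ii) therefore shows that the next objection, if any, meets all the hypotheses of Lemma 5. If it is bad, the objection adds at most $Cn^3\mu$. Combining the two cases,
$$\mathbb E[\mathcal L_{m+1}-\mathcal L_m]\le-\frac\kappa{2n}\Pr(J>m)+Cn^3\mu^2\Pr(J\ge m).$$

Fix $\mu_0$ so small that $Cn^3\mu^2\le\kappa/(4n)$. Sum over $0\le m<M$, and use
$$\sum_{m<M}\Pr(J\ge m)\le1+\sum_{m<M}\Pr(J>m)=1+\mathbb E\min\{J,M\}.$$
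Letting $M\to\infty$ and applying Lemma 4, we get
$$\mathbb EJ\le1+\frac{4n}\kappa(\mathcal L_0-\mathcal L_{\min})\le CN^6\Lambda.$$

It remains to count rounds. After the start or after any objection, the continuation reaches a common proposal $x$ within $2\tau$ rounds in expectation. If $x\in\mathcal K$, every later test passes. If $x\notin\mathcal K$, then by Assumption 3 every block of $Q$ rounds contains a pair $(i,k)$ with $x\notin\mathcal X_i^k$. An objection then occurs within $Q/p$ further rounds in expectation.

Thus the common proposal after the last objection lies in $\mathcal K$ almost surely. Summing these conditional bounds gives
$$\mathbb ET\le(1+\mathbb EJ)(1+2\tau+Q/p).$$
The last factor is at most $CN^8Q^2(\log N)^2$, which proves (3). ∎

### C. Discussion

The transfers jointly describe an ellipsoid with matrix $UU^\top$, which no agent stores. Rotations and exchanges leave this matrix unchanged, and they present each agent with a random two-dimensional section of the ellipsoid. On average, an objection narrows the ellipsoid across the violated constraint, as in [16].

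The classical ellipsoid method must start from an ellipsoid that contains the solutions. The tallies remove this requirement. If objections keep pushing the proposal in one direction, the tallies grow and the transfers lengthen. The second term of $V_1$ accounts for this effect at any distance from $\mathcal K$. The function $V_2$ shows that the tallies become small once the solutions are within reach.

The algorithm therefore needs neither $R$ nor $r$. Suppose that, at a time unknown to the agents, the constraints change to new ones that satisfy Assumption 3. Then Theorem 1 applies again from the current state, without a restart.

We have not optimized the exponents, and the parameters above are not intended for practical use. With round counters and a coordinated start, one could instead schedule ellipsoid updates over the network, presumably with a much smaller exponent. Theorem 1 shows that this coordination is not needed for a polynomial bound.

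## IV. Distributed Bargaining Protocol

### A. Distributed bargaining algorithm

Fix a tolerance $\varepsilon>0$. The agents run the algorithm of Section III with efficient proposals and zero-sum transfers. A state is now nondegenerate if the transfers span the zero-sum subspace, and singular values are taken on that subspace.

When agent $i$ performs a test, it looks for a proper coalition $S\ni i$ with
$$x_i(S)<v_i^k(S)-\varepsilon.$$
It may select one by any measurable rule that depends only on $(i,k,x_i)$. It then rotates so that $u_i'(S)=0\le u_i(S)$ and applies (1). No projection onto a bounding set is computed, and no coalitional value is transmitted.

**Assumption 4 (Recurrent values).** The estimates $v_i^k$ are fixed in advance. For every proper $S$, any $Q$ consecutive rounds contain a round $k$ with $v_i^k(S)=\bar v(S)$ for some $i\in S$. □

For exact stability, we use a rounding idea of Frank and Tardos [21]. By Dirichlet's simultaneous approximation theorem, for every $x\in\mathbb R^N$ there is an integer $1\le q\le(3N)^N$ such that each $qx_j$ is within $1/(3N)$ of an integer $y_j$. Take the least such $q$ and define $\mathrm{round}(x)=y/q$. This operation uses no information about the game.

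**Theorem 2 (Convergence of the bargaining protocol).** Let Assumptions 1, 2 and 4 hold, and start from any nondegenerate state.

(i) Almost surely, all agents hold the same payoff $\bar x\in\mathcal C_\varepsilon$ from some round $T$ on. The bounds (3) hold with $r=\varepsilon/\sqrt N$ and any $z\in\mathcal C_0$.

(ii) If all coalitional values are integers and $\varepsilon=\frac13(3N)^{-N}$, then $\mathrm{round}(\bar x)\in\mathcal C_0$.

(iii) In the setting of (ii), let the values be nonnegative, with $v(\mathcal I)\ge1$. Let each agent start by claiming everything:
$$x_i=v(\mathcal I)\mathbf 1_{\{i\}},\qquad u_i=v(\mathcal I)\big(\mathbf 1_{\{i\}}-\mathbf 1_{\mathcal I}/N\big),\qquad u_i'=0,\qquad c_i=c_i'=0.$$
Then
$$\mathbb ET\le CN^{14}Q^2(\log N)^2\big(N^2+\log v(\mathcal I)\big).\qquad\square$$

### B. Convergence analysis

*Proof of Theorem 2.* (i) Identify the efficient payoffs isometrically with $\mathbb R^{N-1}$, and let $\mathcal X_i^k$ be the bounding sets with tolerance $\varepsilon$. For a violated coalition $S$, the vector $a=\mathbf 1_S-(|S|/N)\mathbf 1_{\mathcal I}$ is a normal. It satisfies $\langle a,u\rangle=u(S)$ for every zero-sum $u$.

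By Assumption 4, the bounding sets of any $Q$ consecutive rounds intersect in $\mathcal C_\varepsilon$. Since $|u(S)|\le\sqrt N\|u\|$, this set contains the ball of radius $\varepsilon/\sqrt N$ around any $z\in\mathcal C_0$. Theorem 1 applies.

(ii) Write $\mathrm{round}(\bar x)=y/q$. For every proper $S$,
$$y(S)\ge q\bar x(S)-\tfrac13\ge q\bar v(S)-q\varepsilon-\tfrac13\ge q\bar v(S)-\tfrac23.$$
Both $y(S)$ and $q\bar v(S)$ are integers, so $y(S)\ge q\bar v(S)$. Likewise, $|y(\mathcal I)-qv(\mathcal I)|\le1/3$ forces equality.

(iii) Here $\sigma_{\min}=\sigma_{\max}=v(\mathcal I)$. Core payoffs are nonnegative, so $R\le\sqrt2\,v(\mathcal I)$. Since $\log(1/r)\le CN\log N$, we get $\Lambda\le C(N^2+\log v(\mathcal I))$. ∎

### C. Discussion

Theorem 2 allows the robust core to be lower-dimensional, or even a single point. Integrality only requires the values to be expressed in a smallest unit of currency, a convention already discussed in [3].

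Each agent has the same information about the game as in the bargaining protocols of [2], [3]. Our network model is narrower than theirs. We require one-to-one exchanges and a known $Q$, whereas they allow general doubly stochastic weights.

Our bounds count rounds, in exact arithmetic, and not local computation. Finding a violated coalition can still require scanning up to $2^{N-1}$ values. The search for $q$ can be replaced by lattice basis reduction [11], [21]. This needs $\log(1/\varepsilon)$ of order $N^2$, which leaves the bound in (iii) unchanged.

## V. Illustrative Example

We now make the example of Section I precise. Let $m\ge1$ and $N=4(m+1)$. Each level $j=0,\dots,m$ has two *leaders*, and each leader $l$ has a *partner* $l'$. There is a single value function, with $v(\mathcal I)=N$. Its other nonzero values are:

- $v(\{l,l'\})=2$ for every leader $l$;
- $v(\{l'\})=1$ for each leader $l$ of level $0$;
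- $v(\{l_1,l_2,l'\})=3$ whenever $l_1,l_2$ are the leaders of level $j$ and $l$ is a leader of level $j+1$.

The payoff $\mathbf 1_{\mathcal I}$ lies in the core. Let $y$ pay $1+2^{j-m}$ to each leader of level $j$, and $1-2^{j-m}$ to its partner. Let $\mathcal X_i$ be the bounding set of agent $i$ with zero tolerance.

**Proposition 1.** Consider any iteration
$$x_i^{k+1}=(1-\alpha_k)x_i^k+\alpha_kM_i^k\Big(\sum_jW_{ij}^kx_j^k\Big),\qquad x_i^0=y,$$
with $\alpha_k\in[0,1]$ and row-stochastic matrices $W^k$. Suppose that $\|M_i^k(x)-x'\|\le\|x-x'\|$ for all $x$ and all $x'\in\mathcal X_i$. If $\varepsilon\le2^{-m-1}/N$, then no proposal belongs to $\mathcal C_\varepsilon$ for $k<2^m/(4N)$. □

*Proof.* The payoff $y$ violates only the two singleton constraints of level $0$, each by $2^{-m}$. Hence
$$y+2^{-m}(N\mathbf 1_{\{i\}}-\mathbf 1_{\mathcal I})\in\mathcal X_i,$$
and this point is within $N2^{-m}$ of $y$. It follows that $\|M_i^k(x)-y\|\le\|x-y\|+2N2^{-m}$. By induction, $\|x_i^k-y\|\le2Nk2^{-m}<1/2$ in the stated range.

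Now take $x\in\mathcal C_\varepsilon$. By efficiency, each pair $\{l,l'\}$ receives at most $2+(N/2-1)\varepsilon$. Let $Y_j$ be the largest value of $x_l-1$ over the leaders of level $j$. The singleton and triple constraints give
$$Y_0\le N\varepsilon/2,\qquad Y_{j+1}\le2Y_j+N\varepsilon/2.$$
Thus $Y_m\le2^mN\varepsilon\le1/2$. Since $y$ pays $2$ to the leaders of level $m$, we have $\|x-y\|\ge1/2$. ∎

The proposition covers the protocol of [2], and the bargaining protocol of [3] with any Euclidean paracontractions, even on a complete graph.

The argument also covers the allocation algorithm of [3], with Euclidean nonexpansive operators that fix the instantaneous cores. To see this, split $v$ into two value functions with the same $v(\mathcal I)$. Let one carry only the two singleton values, and the other the remaining values. The robust core is unchanged, and $y$ is within $2^{1-m}$ of both instantaneous cores.

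From the same proposals, with transfers and tallies as in Theorem 2(iii), our protocol yields an exact core payoff after polynomially many rounds in expectation.

## VI. Conclusion

The exponential slowness of projection-based bargaining is not forced by local information, small memory or time-invariant rules. On $Q$-connected gossip networks with recurrent values, three vectors and two scalars per agent suffice to reach the nonempty robust core of an integer-valued game in polynomially many expected rounds. It remains open to obtain a practical exponent, to treat general doubly stochastic networks, and to dispense with knowledge of $Q$.
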